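\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\tv}[1]{\lVert#1\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Dynamic Spike Super-resolution without Dynamical Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alberti, Ammari, Romero and Wintz proved that total variation minimization in phase space recovers linearly moving spikes from low-frequency data, provided that static dual certificates exist at three or more times and there are no ghost particles. Their proof builds a dynamical certificate and then invokes a uniqueness criterion that rests on a null space argument. We give a short, self-contained proof that needs neither step. A single identity is used twice, once for the support of a minimizer and once for its weights. The proof holds in every dimension, for real or complex weights. The same identity shows that recovery remains exact if there are fewer ghost particles than selected times.
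\end{abstract}

\section{Introduction}

A diffraction-limited instrument records only the low frequencies of a scene. If the scene consists of finitely many point sources, it can often be recovered nonetheless, as the measure of least total variation that fits the data \cite{dCG,CFG}. This is usually proved with a dual certificate: a low-frequency function that interpolates given signs at the sources and has modulus less than one elsewhere.

Alberti, Ammari, Romero and Wintz \cite{AARW} extended this method to sources moving at constant velocity, by minimizing over measures on the space of positions and velocities. Their main result \cite[Theorem~5]{AARW} gives exact recovery under two assumptions on a set of observation times. First, static certificates exist at each of these times. Second, there is no ghost particle, that is, no trajectory that meets a different source at each of these times. Later work treats a dimension-reduced model for nonnegative measures \cite{HSW} and resolution limits under noise \cite{LA}.

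The proof in \cite{AARW} averages the static certificates, as Dossal, Duval and Poon \cite{DDP} did for Fourier samples on radial lines. It shows that the average is a certificate in phase space, and then obtains uniqueness from a result of Cand\`es and Fernandez-Granda \cite[Proposition~A.1]{CFG}. Holler, Schl\"uter and Wirth \cite{HSW} start instead from the exact reconstruction of the individual snapshots, and pass from these to phase space. Both routes rely on a separate recovery theorem.

In this paper we prove the theorem of \cite{AARW} directly from its hypotheses. One static certificate already confines every minimizer to the trajectories that meet a source at the corresponding time. A finite union of null sets is null, so these restrictions hold simultaneously, and there is no need to combine the certificates. Reversing one sign then identifies each weight.

The ingredients have a history. Locating the support with a certificate and then finding the weights by linear algebra is the scheme of de~Castro and Gamboa \cite[Lemma~1.1]{dCG}, and it is applied to the averaged certificate in \cite[Section~2]{DDP}. The determination of a discrete measure by finitely many projections goes back to R\'enyi \cite{Renyi} and Heppes \cite{Heppes}. The geometric observation on ghost particles comes from \cite{AARW}. Our contribution is to apply the scheme of \cite{dCG} in phase space one time sample at a time, which removes both the averaging and the separate recovery theorem.

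Section~\ref{sec:setting} recalls the model. Section~\ref{sec:exact} contains the proof and compares it with the earlier arguments. In Section~\ref{sec:ghost} we allow some ghost particles, and Section~\ref{sec:conclusion} concludes.

\section{Setting the stage}\label{sec:setting}

\subsection{Particles in phase space}

Fix positive integers $d$ and $K$ and a time step $\tau>0$. A point $z=(x,v)\in\R^{2d}$ represents a trajectory, whose position at time $k$ is $\pi_k z=x+k\tau v$. The phase space is
\[
\Omega=\{z\in\R^{2d}:\pi_k z\in[0,1]^d\text{ for } k=-K,\dots,K\}.
\]
We say that $z$ and $z'$ \emph{meet} at time $k$ if $\pi_kz=\pi_kz'$. The positions at two different times determine $v$, and then $x$. Hence
\begin{equation}\label{eq:once}
\text{two different points of $\Omega$ meet at most once.}
\end{equation}

A \emph{configuration} is a set $T=\{z_1,\dots,z_N\}\subseteq\Omega$ of $N$ points, called \emph{particles}. With $\K=\R$ or $\K=\C$, the unknown is the measure
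\[
\omega=\sum_{i=1}^N w_i\delta_{z_i},\qquad w\in\K^N.
\]

\subsection{Low-pass measurements}

Let $\calM(\Omega)$ be the space of complex Borel measures on $\Omega$, with the total variation norm $\tv{\lambda}=|\lambda|(\Omega)$. In particular, $\tv{\omega}=\sum_i|w_i|$. Given a positive integer $f_c$, the measurements are
\begin{equation}\label{eq:G}
(\calG\lambda)_{l,k}=\int_\Omega e^{-2\pi \mathrm{i}\, l\cdot\pi_kz}\,d\lambda(z),
\qquad l\in\Z^d,\ \|l\|_\infty\le f_c,\ |k|\le K.
\end{equation}
The dynamical recovery problem of \cite{AARW} is
\begin{equation}\label{eq:min}
\min_{\lambda\in\calM(\Omega)}\tv{\lambda}\quad\text{subject to}\quad\calG\lambda=\calG\omega.
\end{equation}
We allow complex $\lambda$ even when $\K=\R$. Uniqueness in this class implies uniqueness among real measures.

\section{Exact recovery from noiseless data}\label{sec:exact}

\subsection{Static certificates and ghost particles}

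We recall two notions from \cite{AARW}. Let $\calK\subseteq\{-K,\dots,K\}$ with $|\calK|\ge3$, and let $\sgn\K^N$ be the set of vectors in $\K^N$ whose entries have modulus one.

\begin{definition}[Static dual certificate]
A \emph{static dual certificate} at time $k$ for $\eta\in\sgn\K^N$ is a trigonometric polynomial $\tilde q(y)=\sum_{\|l\|_\infty\le f_c}c_l e^{2\pi \mathrm{i}\, l\cdot y}$, with $c_l\in\C$, such that
\[
\tilde q(\pi_kz_i)=\eta_i\quad (i=1,\dots,N),\qquad
|\tilde q|<1\quad\text{on }[0,1]^d\setminus\pi_k(T).
\]
\end{definition}

\begin{definition}[Ghost particle]
Set $L_{i,k}=\{z\in\Omega:\pi_kz=\pi_kz_i\}$. A point $z\in\Omega$ is a \emph{ghost particle} if $z\in\bigcap_{k\in\calK}L_{i_k,k}$ for some pairwise different indices $(i_k)_{k\in\calK}$.
\end{definition}

By \eqref{eq:once}, such an intersection equals $\{z\}$, which is how the definition is phrased in \cite{AARW}.

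\subsection{Main result}

\begin{thm}[{\cite[Theorem~5]{AARW}}]\label{thm:main}
Let $T$, $w$, $\omega$ and $\calK$ be as above. Suppose that:
\begin{enumerate}[(1)]
\item a static dual certificate $\tilde q_{k,\eta}$ exists for each $k\in\calK$ and each $\eta\in\sgn\K^N$;
\item there are no ghost particles.
\end{enumerate}
Then problem \eqref{eq:min} has exactly one solution, namely $\omega$.
\end{thm}

\begin{proof}
Let $\calG\lambda=\calG\omega$. The function $q_{k,\eta}=\tilde q_{k,\eta}\circ\pi_k$ is a linear combination of the exponentials in \eqref{eq:G}, so it has the same integral against $\lambda$ and $\omega$:
\begin{equation}\label{eq:key}
\int_\Omega q_{k,\eta}\,d\lambda=\sum_{i=1}^N\eta_iw_i,
\qquad k\in\calK,\ \eta\in\sgn\K^N.
\end{equation}

\emph{The support.} Choose $\eta$ so that $\eta_iw_i=|w_i|$ for all $i$. For every $k\in\calK$,
\begin{equation}\label{eq:chain}
\tv{\omega}=\int_\Omega q_{k,\eta}\,d\lambda
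\le\int_\Omega|q_{k,\eta}|\,d|\lambda|\le\tv{\lambda}.
\end{equation}
Thus $\omega$ is a minimizer. Suppose that $\lambda$ is one too. Then equality holds in \eqref{eq:chain}, so the nonnegative function $1-|q_{k,\eta}|$ vanishes $|\lambda|$-almost everywhere. As $\calK$ is finite, $|\lambda|$-almost every $z$ meets a particle at every time in $\calK$. Such a point lies in $T$: otherwise, by \eqref{eq:once}, it would meet a different particle at each time and be a ghost particle. Therefore $\lambda=\sum_ia_i\delta_{z_i}$ for some $a\in\C^N$.

\emph{The weights.} Now \eqref{eq:key} reads $\sum_i\eta_i(a_i-w_i)=0$ for every $\eta\in\sgn\K^N$. Reversing the sign of one entry $\eta_j$ and subtracting gives $a_j=w_j$. Hence $\lambda=\omega$.
\end{proof}

\subsection{Comments on the proof of Theorem~\ref{thm:main}}

The proof uses two facts of integration theory: the bound $|\int f\,d\lambda|\le\int|f|\,d|\lambda|$, and that a nonnegative function with zero integral vanishes almost everywhere. For comparison, the proof in \cite{AARW}, together with the proposition that it quotes from \cite{CFG}, has the following steps.
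\begin{enumerate}[(a)]
\item Average the static certificates, and show that the average can have modulus one only where all its terms do.
\item Observe that such a point is a particle or a ghost particle.
\item Split the error $h=\lambda-\omega$ into its parts $h_T$ and $h_{T^c}$ on and off $T$, and take the polar decomposition of $h_T$.
\item Use the dynamical certificate adapted to the phases of $h_T$ to prove the strict null space inequality $\tv{h_T}<\tv{h_{T^c}}$ for $h\ne0$.
\item Combine this with the triangle inequality to contradict minimality.
\end{enumerate}
We have kept (b). The other four steps are replaced by \eqref{eq:chain} and the change of sign.

A proof through the snapshots $(\pi_k)_\#\lambda$ needs the static recovery theorem first. For signed or complex measures it must also exclude mass that cancels under $\pi_k$. Neither issue arises above, since \eqref{eq:chain} concerns $|\lambda|$ on $\Omega$ itself.

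\begin{rem}
The support step uses only the sign pattern with $\eta_iw_i=|w_i|$. The other patterns serve to show that the vectors $\calG\delta_{z_i}$ are linearly independent, and any other reason for this will do. For example, let $d=1$, $f_c\ge N$ and $w_i>0$. Suppose that the positions lie in $(0,1)$ at all times in $\calK$ and are distinct at one of them. As in \cite{dCG}, the polynomials
\[
1-\prod_{i=1}^N\sin^2\bigl(\pi(y-\pi_kz_i)\bigr),\qquad k\in\calK,
\]
are certificates for $\eta=(1,\dots,1)$, and a Vandermonde determinant gives the independence. In this case assumption (2) suffices, with no minimum separation (compare \cite[Remark~6(c)]{AARW}).
\end{rem}

\section{Exact recovery in presence of ghost particles}\label{sec:ghost}

Ghost particles do not always prevent recovery. In \cite[Proposition~9]{AARW}, three equally spaced particles at rest, which have two ghost particles, are treated by perturbing the averaged certificate. It is suggested there that the method extends whenever directions free of ghost particles are available. Identity \eqref{eq:key} gives a recovery result of this kind without any perturbation.

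\begin{prop}\label{prop:ghost}
Theorem~\ref{thm:main} remains true if assumption (2) is replaced by the following: for each particle there is a time in $\calK$ at which it meets no ghost particle. In particular, it remains true if there are fewer than $|\calK|$ ghost particles.
\end{prop}

\begin{proof}
Let $G$ be the set of ghost particles. By the support step above, $\omega$ is a minimizer, and every minimizer $\lambda$ is concentrated on
\[
\bigcap_{k\in\calK}\bigcup_{i=1}^NL_{i,k}\subseteq T\cup G.
\]
Fix $k\in\calK$. The function $q_{k,\eta}$ equals $\eta_i$ on $L_{i,k}$. Since any two entries of $\eta$ may be chosen to differ, the sets $L_{1,k},\dots,L_{N,k}$ are disjoint. Thus \eqref{eq:key} reads $\sum_i\eta_i(\lambda(L_{i,k})-w_i)=0$, and reversing one sign gives
\[
\lambda(L_{i,k})=w_i,\qquad i=1,\dots,N,\ k\in\calK.
\]
For each $i$, choose $k\in\calK$ with $L_{i,k}\cap G=\emptyset$. Then $L_{i,k}\cap(T\cup G)=\{z_i\}$, so $\lambda(\{z_i\})=w_i$. It follows that $|\lambda|(T)=\tv{\omega}=\tv{\lambda}$. Hence $\lambda$ has no mass outside $T$, and $\lambda=\omega$.

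For the last assertion, note that by disjointness $z_j\in L_{i,k}$ only if $i=j$. So no particle is a ghost particle. By \eqref{eq:once}, a particle that meets a ghost particle at every time in $\calK$ must therefore meet $|\calK|$ different ones.
\end{proof}

\begin{rem}
For $|\calK|=3$ the bound on the number of ghost particles is sharp. The following example is of the type considered in \cite[Proposition~8]{AARW}. Take $d=K=1$ and three distinct points $a,b,c\in(0,1)$, none of which is the midpoint of the other two. Between the times $-1$ and $1$, let three particles of weight one travel from $a$ to $b$, from $b$ to $c$ and from $c$ to $a$.

Their positions are distinct and lie in $(0,1)$ at each of the three times. By \cite[Proposition~2.1]{CFG}, certificates on the circle $\R/\Z$ exist for all signs if $f_c\ge128$ and the points are at least $2/f_c$ apart. Thus assumption (1) holds for large $f_c$.

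A ghost particle starts and ends in $\{a,b,c\}$. It cannot be at rest, because no particle lies in this set at time $0$. The ghost particles are therefore exactly the three reversed trajectories. With unit weights they give the same data and the same norm as $\omega$, so the minimizer is not unique.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The exact recovery theorem of \cite{AARW} follows from testing a minimizer against each static certificate separately, and the same test handles a limited number of ghost particles. The Fourier structure enters only through \eqref{eq:key}, so both proofs apply to any continuous test functions whose span contains the static certificates. They do not cover configurations that lack such certificates, for which the experiments in \cite{AARW} indicate that dynamical recovery can still succeed.

\end{document}
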